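# The Price of Uniform Collective Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalization error of a structured predictor can decay as $1/\sqrt{mn}$, for $m$ examples of size $n$, if the data are weakly dependent and the predictor is collectively stable outside a rare set of bad inputs. We determine what it costs to dispense with that set, for predictors with scores in $[0,1]$ and bounded Lipschitz losses. For each $\epsilon>0$, we construct a weakly dependent, bounded-degree Markov random field with alphabets of size at most $n^{1/3}$. On this field, MAP inference is correct and $\mathrm O(1)$-stable with overwhelming probability, yet every predictor that beats guessing by a constant has uniform stability $\Omega(n^{1/3-\epsilon})$. The exponent $1/3$ is optimal. We also consider redefining a predictor on its bad inputs while assuming nothing about their probability. For constant stability and dependence, the best worst-case generalization rate is then $\Theta(m^{-1/2}n^{-1/3})$.

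## 1 INTRODUCTION

London et al. (2014) proved that a structured predictor can generalize from one large example without being stable everywhere. Their most general bound requires only that the predictor be $\beta$-Lipschitz, from the Hamming distance to the 1-norm, outside a set of bad inputs. In exchange, the probability $\nu$ of that set must be known to be smaller than $(mn)^{-2}$. This is a strong assumption about a distribution from which one may have a single draw, and neither of their applications uses it.

It would be a substantial improvement if the bad set could be eliminated. A real-valued function that is Lipschitz on a subset extends to the whole space with the same constant. If predictors behaved similarly, even approximately, one could replace them by uniformly stable ones and keep the $1/\sqrt{mn}$ rate with no condition on $\nu$. We show that this fails by a polynomial factor, and we identify the exponent. Throughout, scores lie in $[0,1]$ and losses are bounded and Lipschitz.

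Our main result concerns accuracy. We construct a weakly dependent task on which MAP inference is almost always correct, and is $\beta$-stable outside a set of superpolynomially small probability. Any predictor with a constant advantage over guessing on this task has uniform stability
$$\Omega\left(\beta^{2/3}n^{1/3-\epsilon}\right).$$
Here $\epsilon>0$ is arbitrarily small, and $\beta$ may range from a constant depending on $\epsilon$ to $n^{1-4\epsilon}$. The task has nearly noiseless observations and alphabets of size at most $n^{1/3}$. Conversely, a predictor that is $\beta$-stable on a set of inputs always agrees there with one of uniform stability $17\beta^{2/3}n^{1/3}$.

Our second result concerns generalization. We drop the condition on $\nu$ and allow each hypothesis to be redefined on its bad inputs in any way, uniformly stable or not. If the dependency matrix has norm at most $\tau$, a suitable redefinition yields a PAC-Bayes bound of order
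$$\left(\frac{\beta\tau}{\sqrt n}\right)^{2/3}\sqrt{\frac{\text{Complexity}}{m}}.$$
The bounds of London et al. have the same form with exponent $1$. We prove that the exponent $2/3$ is optimal, by a lower bound that matches up to an absolute constant for a single hypothesis whenever $\beta\ge1$, $\tau\ge7$ and $\beta\tau/\sqrt n$ is below a small constant.

### 1.1 Related Work

Uniform collective stability is due to London et al. (2013), and its probabilistic relaxations to London et al. (2014). London et al. (2016) weakened the requirement on the bad set so that only $m\nu$ need be small. Boll and Schnörr (2023) pay an additive $\nu$ when the sample is conditioned on the good set. For scalar functions, bad sets can be handled by Lipschitz extension (e.g., Combes, 2015). None of these bounds is informative when $\nu$ is near 1, and we know of no earlier proof that accuracy can require a bad set on weakly dependent data.

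In differential privacy, the same distinction appears as restricted versus global sensitivity (Blocki et al., 2013). Raskhodnikova and Smith (2015) showed that extending $\ell_1$-valued graph statistics can cost a constant factor greater than one. Makarychev and Makarychev (2010) gave unbounded lower bounds for extending maps between $\ell_1$ spaces, building on Johnson and Lindenstrauss (1984) and Figiel et al. (1988). Our Lemma 4 follows their method of smoothing a map defined on a net. Those results concern exact extension from a worst-case set, whereas our main theorem excludes even weak approximation under a weakly dependent distribution. Fleming and Yoshida (2024) proved polynomial sensitivity lower bounds for algorithms that must approximate every instance of an optimization problem.

Our upper bounds pass to cut coordinates, extend in Hilbert space and round back. This device is close to recent work on Ball's extension problem and metric cotype (Naor, 2026; Cheng et al., 2026; OpenAI, 2026), and we claim no novelty for it.

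The main construction combines angular synchronization (Singer, 2011) with a sparse matrix whose columns span a badly complemented copy of $\ell_1^k$. The first such copies are due to Bourgain (1981). To analyze the matrix we adapt the expander argument of Berinde et al. (2008), the small-ball method (Koltchinskii and Mendelson, 2015) and the tree-shaped vectors of Guruswami et al. (2021). Lemma 2 is built from the Moran (1958) model and its coalescent (Kingman, 1982).

## 2 PRELIMINARIES

An example is a vector $\mathbf Z=(Z_i)_{i=1}^n$ with law $\mathbb P$, where node $i$ carries an input and a label, $Z_i=(X_i,Y_i)$. All domains are finite. They may vary with $i$ and may be singletons, though we write $\mathcal X^n$ for the input space. A *predictor* is a map $h:\mathcal X^n\to[0,1]^n$.

A loss $\ell(y,\hat y)$ takes values in $[0,1]$ and is 1-Lipschitz in $\hat y$. For $m$ independent examples $\hat{\mathbf Z}$, let
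$$L(h,\hat{\mathbf Z})\triangleq\frac1{mn}\sum_{l=1}^m\sum_{i=1}^n\ell\big(Y_i^{(l)},h_i(\mathbf X^{(l)})\big),\qquad \overline L(h)\triangleq\mathbb E\,L(h,\mathbf Z).$$
For a distribution $\mathbb Q$ on predictors, $\overline L(\mathbb Q)$ is the average of $\overline L(h)$ over $h\sim\mathbb Q$.

Our lower bounds use the *bit loss*. A fixed set of nodes is *scored*. At a scored node, the label $y$ determines a bit $b(y)$ and the loss is $|b(y)-\hat y|$. All other nodes have loss zero.

## 3 COLLECTIVE STABILITY

Let $D_{\mathrm H}$ denote the Hamming distance.

**Definition 1.** A map $h$ is *$\beta$-stable on* $A\subseteq\mathcal X^n$ if
$$\|h(x)-h(x')\|_1\le\beta\,D_{\mathrm H}(x,x')\quad\text{for all }x,x'\in A.$$

Following London et al. (2014), $h$ has *$\beta$-uniform collective stability* if one can take $A=\mathcal X^n$. It has *$(\mathbb P,\nu,\beta)$ collective stability* if one can take a set with $\mathbb P\{\mathbf X\notin A\}\le\nu$. A class has *$(\mathbb Q,\eta,\beta)$ collective stability* if a draw from $\mathbb Q$ is $\beta$-uniformly stable with probability at least $1-\eta$. Since predictors see only inputs, our good sets and distances refer only to inputs.

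**Definition 2.** A *repair* of $(h,A)$ is a predictor that agrees with $h$ on $A$.

The following lemma controls a repair at any chosen scale $s$. It is proved in Appendix A.1.

**Lemma 1.** *Let $h$ be $\beta$-stable on a nonempty set $A$, with $\beta>0$, and let $s\ge1$. There is a repair $g$ such that*
$$\|g(x)-g(x')\|_1\le17(\beta s)^{2/3}n^{1/3}\quad\text{whenever }D_{\mathrm H}(x,x')\le s.$$
*In particular, some repair has $17\beta^{2/3}n^{1/3}$-uniform collective stability.*

We make no claim that this repair is efficiently computable.

## 4 STATISTICAL TOOLS

We measure dependence as London et al. (2014) do. Fix an order of the nodes and, for each $i$, a listing of the nodes after the $i$th in positions $i+1,\dots,n$. These choices form a *filtration*.

For $j>i$, condition on two values of the first $i$ variables that have positive probability and differ only in the $i$th. Let $\theta_{ij}$ be the largest resulting total variation distance between the laws of the variables in positions $j,\dots,n$ of the $i$th listing. Set $\theta_{ii}=1$, and $\theta_{ij}=0$ for $j<i$.

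**Definition 3.** $\mathbb P$ has *dependency at most $\tau$* if, for some filtration, $\|\boldsymbol\Theta\|_\infty\triangleq\max_i\sum_j\theta_{ij}\le\tau$.

If $\mathbb P$ has dependency at most $\tau$, and $\varphi$ is real-valued and $c$-Lipschitz in $D_{\mathrm H}$, then for all real $t$,
$$\mathbb E\,e^{t(\varphi(\mathbf Z)-\mathbb E\varphi(\mathbf Z))}\le\exp(nt^2c^2\tau^2/8).\tag{1}$$
This is Theorem 1 of London et al. (2014) with an empty bad set; see also Kontorovich and Ramanan (2008).

We bound dependency by coupling. Suppose that for each $i$ there is a fixed set $S_i$ of later nodes with the following property. Any two of the conditional laws above can be coupled to agree outside $S_i$ always, and to agree everywhere with probability at least $1-p_i$. Putting $S_i$ first in the $i$th listing gives
$$\|\boldsymbol\Theta\|_\infty\le1+\max_ip_i|S_i|.\tag{2}$$

Constant dependency still allows about $\sqrt n$ variables to move in unison. We prove this in Appendix A.2.

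**Lemma 2.** *Let $s_0\ge2$ be a power of two and $\tau_0$ a positive integer. There are at most $5s_0^2$ independent, finite-valued auxiliary variables, and $s_0\tau_0$ bits determined by them, such that:*

1. *the bits are all 0 with probability at least $1/4$, and all 1 with probability at least $1/4$;*
2. *the joint law of the auxiliary variables and the bits has dependency at most $1+6\tau_0$.*

## 5 PAC-BAYES BOUNDS

We now find the best rate available when nothing is known about the probability of bad inputs. Proofs are in Appendix B. Let
$$\rho\triangleq(\beta\tau/\sqrt n)^{2/3}.$$

### 5.1 A Bound Without Conditions on the Bad Set

**Theorem 1.** *Fix $\beta,\tau\ge1$. Let $\mathcal H$ be a countable class in which each $h$ is $\beta$-stable on a nonempty set $A_h$. There are repairs $\tilde h$, depending only on $(h,A_h,\beta,\tau)$, with the following property. For any $\mathbb P$ with dependency at most $\tau$, any prior $\mathbb H$ on $\mathcal H$, any $m\ge1$ and any $\delta\in(0,1)$, with probability at least $1-\delta$, every posterior $\mathbb Q$ satisfies*
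$$\mathop{\mathbb E}_{h\sim\mathbb Q}\big[\overline L(\tilde h)-L(\tilde h,\hat{\mathbf Z})\big]\le58\rho\sqrt{\frac{D_{\mathrm{KL}}(\mathbb Q\|\mathbb H)+\ln(2/\delta)}m}.\tag{3}$$

The good sets may differ across hypotheses and may have any probability. If the training inputs lie in $A_h$, the repair leaves the empirical loss unchanged. The proof applies Lemma 1 at the scale $s\approx\tau\sqrt n$ on which the data fluctuate.

### 5.2 A Matching Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds whenever $\beta\ge1$, $\tau\ge7$ and $\beta\tau\le c\sqrt n$. For suitable finite domains, there is a predictor $h$ that is $\beta$-stable on a set $A$, such that for every repair $g$ of $(h,A)$, some $\mathbb P$ with dependency at most $\tau$ gives*
$$\mathbb E\max\big\{0,\ \overline L(g)-L(g,\hat{\mathbf Z})\big\}\ge c\rho/\sqrt m$$
*under the bit loss, for all $m\ge1$.*

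Integrating Equation 3 over $\delta$ bounds the same expectation by $\mathrm O(\rho/\sqrt m)$. Hence no choice of repairs improves the factor $\rho$ by more than a constant, even for a class with one hypothesis. The hard distributions may put all their mass on bad inputs. The theorem does not address bounds that add a data-dependent penalty for observing such inputs.

## 6 A SEPARATING EXAMPLE

Theorem 2 requires exact agreement on the good set, and it chooses the distribution after the repair. A learner might reasonably ask for less, namely any uniformly stable predictor that is accurate on the distribution at hand. Our main theorem rules this out, even when the distribution is known.

**Theorem 3.** *For each $\epsilon\in(0,1/3)$ there are constants $C,c>0$ such that the following holds for all sufficiently large $n$ and all $\beta\in[C,n^{1-\epsilon}]$. There is a strictly positive Markov random field $\mathbb P$ on $n$ nodes, with degree and dependency at most $C$, alphabets of size at most $n^{1/3}$, and $\alpha n$ scored nodes, where $\alpha\ge c$. Under the bit loss, with $\nu\triangleq\exp(-n^{\epsilon/4})$:*

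1. *the predictor $h^\star$ that outputs the bits of the MAP labeling has $(\mathbb P,\nu,\beta)$ collective stability, and $\overline L(h^\star)\le\nu$;*
2. *every predictor $g$ with $K$-uniform collective stability has*
$$\overline L(g)\ge\alpha\left(\frac12-\frac{K+\beta}{\beta^{2/3}n^{1/3-\epsilon}}\right).$$

The constant score $1/2$ has risk $\alpha/2$, so the subtracted term bounds the advantage over guessing. By Lemma 1, uniform stability $17\beta^{2/3}n^{1/3}$ suffices for risk $2\nu$ on any task satisfying the first item. Both exponents are therefore optimal.

### 6.1 The Construction

Let $\mathbb T\triangleq\mathbb R/\mathbb Z$, and let $\mathbb T_q$ be its subgroup of order $q$. Write $|a|_\circ$ for the distance from $a$ to the nearest integer, and $\|\phi\|_\circ\triangleq\sum_j|\phi_j|_\circ$. Let $b(a)=1$ on the half circle $[0,1/2)$, and $b(a)=0$ elsewhere.

We need a sparse matrix that detects every rotation in total, yet lets any one coordinate rotate while each measurement barely moves.

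**Lemma 3.** *For each $\epsilon>0$ there are integers $r,\Delta$ such that, for every sufficiently large multiple $k$ of $r$, there is a matrix $M\in\{0,1,2\}^{N\times k}$, with $N=\Delta k/r$, satisfying:*

1. *each row has $r$ nonzero entries, each column has $\Delta$, and no two rows have the same support;*
2. *$\|M\phi\|_\circ\ge\|\phi\|_\circ$ for all $\phi\in\mathbb T^k$;*
3. *for each $j\in[k]$, some $v^j\in\mathbb R^k$ has $v^j_j=1$ and $\|Mv^j\|_\infty\le\mu\triangleq k^{-1/2+\epsilon/2}$.*

Fix an odd integer $q$ and widths $w_0\le w$. Let $\Gamma$ be a graph on $[w]$ in which every set $S$ of at most $w/2$ vertices has at least $|S|$ outgoing edges. Such graphs exist with degree bounded by an absolute constant $d_0$ (see Hoory et al., 2006).

The scored nodes form a $k\times w$ array. They have no inputs, and their labels $U_{jl}$ are independent and uniform on $\mathbb T_q$. Write $U_l$ for the $l$th column. The remaining nodes have no labels, and each carries one observation as its input:

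- a *difference* $U_{jl}-U_{jl'}$, for each $j\in[k]$ and each edge $\{l,l'\}$ of $\Gamma$, with $l<l'$;
- a *sign* $b((MU_l)_i)$, for each $i\in[N]$ and $l\in[w_0]$.

Call this input $x(U)$. To make every input possible, we independently replace each observation by a uniform symbol with probability $\nu/(2n)$. The resulting law is $\mathbb P$.

Each label affects a constant number of observations, so the dependency is constant. The differences determine each row of $U$ up to a rotation, and the signs record the rotations in unary. This makes decoding stable on typical noiseless inputs.

A uniformly stable predictor must also behave well when the rows are rotated by angles outside $\mathbb T_q$. Rotating along $v^j/2$ reverses every target bit in row $j$ while changing few signs. These rotations pass through the same elementary input changes for every $j$, so those changes must affect many outputs at once. Appendix C gives the proof.

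### 6.2 Consequences

Take $\beta=C$ in Theorem 3. The bound of London et al. (2014, Theorem 3), which allows bad inputs, is $\mathrm O(1/\sqrt{mn})$ for $h^\star$ when $m$ is polynomial in $n$. Their Theorem 2 allows only bad hypotheses. Under $(\mathbb Q,\eta,K)$ collective stability, it bounds the generalization error by
$$\eta+\frac{2(1+K)\|\boldsymbol\Theta\|_\infty}{\sqrt{2mn}}\sqrt{D_{\mathrm{KL}}(\mathbb Q\|\mathbb H)+\ln(2/\delta)}.\tag{4}$$

**Corollary 1.** *On this task, for any class and any posterior with $\overline L(\mathbb Q)\le\alpha/4$, Equation 4 is $\Omega(m^{-1/2}n^{-1/6-\epsilon})$. For fixed $\delta$, the value $\mathrm O(m^{-1/2}n^{-1/6})$ is attained with risk at most $2\nu$.*

*Proof.* The lower bound is immediate if $\eta\ge1/4$. Otherwise some $K$-uniformly stable hypothesis has risk at most $\alpha/3$, and Theorem 3 gives $K=\Omega(n^{1/3-\epsilon})$. For the upper bound, put both prior and posterior on the uniformly stable repair of $h^\star$ from Lemma 1. ∎

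The separation also holds for binary variables, at a logarithmic cost. Write every label and observation in $B=\lceil\log_2q\rceil$ bits on unscored nodes, and add $B$ scored copies of each target bit. The stability of $h^\star$ becomes $\mathrm O(\log n)$, as does the dependency, by Equation 2. Averaging the copies turns a $K$-uniformly stable predictor for the new task into one for the old task, with the same $K$ and the same loss per scored node.

## 7 CONCLUSION

Bad inputs cannot be removed from the theory of collective stability at constant cost. Even under constant dependency, insisting on uniform stability can raise the stability of every accurate predictor from $\mathrm O(1)$ to nearly $n^{1/3}$. If one only wishes to remove the assumption on their probability, the optimal worst-case rate after repair is $m^{-1/2}n^{-1/3}$. We have not settled whether Theorem 3 holds with $\epsilon=0$, or with binary variables and constant stability and dependency. It would also be useful to identify model classes with efficient repairs.

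## A PROOFS FOR SECTIONS 3 AND 4

### A.1 Proof of Lemma 1

If $\beta s\ge n$, take $g=h$. Otherwise let $T\triangleq s\,(n/(\beta s))^{2/3}\ge s$.

Give $\Omega\triangleq[n]\times[0,1]$ the product of counting and Lebesgue measure. For $x\in A$, define $F(x)\in L_2(\Omega)$ by $F(x)(i,t)\triangleq\mathbb 1\{t\le h_i(x)\}$. On $A$ we have $\|F(x)-F(x')\|_2^2=\|h(x)-h(x')\|_1$, so
$$\|F(x)-F(x')\|_2^2\le\beta D_{\mathrm H}(x,x').\tag{5}$$
One-hot encoding shows that $\sqrt{D_{\mathrm H}}$ is a Euclidean distance. By Kirszbraun's theorem (1934), a Lipschitz map from a subset of one Hilbert space into another extends with the same constant. We may therefore assume that Equation 5 holds on all of $\mathcal X^n$.

Let $\sigma(a)\triangleq\min\{1,\max\{0,3a-1\}\}$, and define
$$f_i(x)\triangleq\int_0^1\sigma\big(F(x)(i,t)\big)\,dt,\qquad\chi(x)\triangleq\max\Big\{0,1-\frac{D_{\mathrm H}(x,A)}T\Big\}.$$
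Then $g\triangleq\chi f$ is a repair. If $D_{\mathrm H}(x,x')\le s$, then
$$\|g(x)-g(x')\|_1\le\chi(x)\|f(x)-f(x')\|_1+ns/T.$$

The first term vanishes unless some $a\in A$ is within distance $T$ of $x$, and hence within $2T$ of $x'$. In that case, let $E\subseteq\Omega$ be the set where $F(x)$ or $F(x')$ differs from $F(a)$ by more than $1/3$. By Equation 5 and Markov's inequality, $E$ has measure at most $27\beta T$.

Outside $E$, both $\sigma(F(x))$ and $\sigma(F(x'))$ equal the binary function $F(a)$. Since $\sigma$ is 3-Lipschitz, Cauchy–Schwarz gives
$$\|f(x)-f(x')\|_1\le3\sqrt{27\beta T}\sqrt{\beta s}.$$
Substituting $T$, the total is at most $(9\sqrt3+1)(\beta s)^{2/3}n^{1/3}$. ∎

### A.2 Proof of Lemma 2

Start with independent fair bits on $s_0$ sites. Process the dyadic blocks of sites in order of decreasing size, down to size 2. A block of size $a$ executes $2a^2$ independent *instructions*. Each is a uniform pair $(u,v)$ of sites in the block, and it copies the current bit of $v$ to $u$. At the end, output $\tau_0$ copies of each site's bit.

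The auxiliary variables are the initial bits and the instructions. There are at most $s_0+4s_0^2$ of them.

At a given moment, the *ancestors* of a block are the sites whose current bits will be copied into its final bits. They depend only on later instructions. Going backward through one of the block's instructions, $p$ ancestors become $p-1$ with probability $p(p-1)/a^2$, and otherwise remain $p$.

Let $e_t$ be the expectation of $p-1$ after $t$ backward steps. Jensen's inequality gives $e_{t+1}\le e_t-e_t^2/a^2$. Hence $1/e_{t+1}\ge1/e_t+1/a^2$, and $e_t\le a^2/t$. At the start of its instructions, a block therefore has at most $3/2$ ancestors in expectation. In particular, the full block has a single ancestor with probability at least $1/2$. That ancestor's initial bit is fair, which proves the first claim.

At any moment during its instructions, a block of size $a$ has at most 3 ancestors in expectation, by the preceding bound for its two halves. The law of the ancestor set is invariant under the automorphisms of the block's dyadic tree, which act transitively on its sites. Each site is thus an ancestor with probability at most $3/a$.

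Order the auxiliary variables chronologically and put the output bits last. Fix the past, change one instruction, and couple all later auxiliary variables identically. The change alters the current bits of at most two sites, both determined by the conditioning. The outputs therefore change with probability at most $6/a$, and only among the $a\tau_0$ outputs of that block.

Similarly, changing an initial bit affects the $s_0\tau_0$ outputs with probability at most $3/(2s_0)$. An output bit has only one possible value given its past. Equation 2 now gives the second claim. ∎

## B PROOFS FOR SECTION 5

### B.1 Proof of Theorem 1

Let $\tilde h$ be the repair from Lemma 1 with $s=\lceil\tau\sqrt n\rceil$. Put $\varphi(z)\triangleq L(\tilde h,z)$ and $a\triangleq29\rho$. We claim that for all real $t$,
$$\mathbb E\,e^{t(\varphi-\mathbb E\varphi)}\le e^{t^2a^2/2}.\tag{6}$$
If $\rho\ge1$, this follows from Hoeffding's lemma. Otherwise, $D_{\mathrm H}(z,z')\le s$ implies
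$$|\varphi(z)-\varphi(z')|\le s/n+17(\beta s/n)^{2/3}\le2\rho+27\rho=a.$$
Chaining such steps gives $|\varphi(z)-\varphi(z')|\le a+aD_{\mathrm H}(z,z')/s$ for all pairs. Therefore
$$\varphi_0(z)\triangleq\min_{z'}\{\varphi(z')+aD_{\mathrm H}(z,z')/s\}$$
is $(a/s)$-Lipschitz and satisfies $0\le\varphi-\varphi_0\le a$.

The centered moment-generating functions of $\varphi_0$ and $\varphi-\varphi_0$ are each at most $e^{t^2a^2/8}$, by Equation 1 and Hoeffding's lemma respectively. Cauchy–Schwarz gives Equation 6.

By independence of the examples, the gap $\Phi_h\triangleq\overline L(\tilde h)-L(\tilde h,\hat{\mathbf Z})$ satisfies $\mathbb Ee^{t\Phi_h}\le e^{t^2a^2/(2m)}$. Averaging over a centered Gaussian $t$ of variance $m/(2a^2)$ yields $\mathbb Ee^{m\Phi_h^2/(4a^2)}\le\sqrt2$. By Markov's inequality, with probability at least $1-\delta$,
$$\mathop{\mathbb E}_{h\sim\mathbb H}e^{m\Phi_h^2/(4a^2)}\le2/\delta.$$
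On this event, Jensen's inequality and the Donsker–Varadhan inequality give, for every $\mathbb Q$,
$$\frac m{4a^2}\Big(\mathop{\mathbb E}_{h\sim\mathbb Q}\Phi_h\Big)^2\le D_{\mathrm{KL}}(\mathbb Q\|\mathbb H)+\ln\frac2\delta.\qquad∎$$

### B.2 A Map With No Stable Extension

**Lemma 4.** *There are absolute constants $C_0\in\mathbb N$ and $c_0>0$ such that the following holds for every integer $q\ge32$, with $\Sigma\triangleq\{-q,\dots,q\}$. There are a set $A_0\subseteq\Sigma^{C_0q^3}$ and a $(4/q)$-stable map $f:A_0\to[0,1]^{q^2}$ such that every extension $g$ of $f$ to $\Sigma^{C_0q^3}$ has $\|g(x)-g(x')\|_1\ge c_0$ for some pair with $D_{\mathrm H}(x,x')=1$.*

*Proof.* Let $k=q^2$ and $N=C_0k$. For suitable absolute constants $C_0,C_1$, there is an $N\times k$ matrix $B$ with entries $\pm1/q$ such that, for every $v\in\mathbb R^k$:

- at least $k$ coordinates of $Bv$ have magnitude at least $\|v\|_2/(2q)$;
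- $\|Bv\|_1\le C_1q\|v\|_2$.

Indeed, choose the signs at random. By the Paley–Zygmund inequality, each row meets the first threshold with probability at least $3/16$. These events are unions of two halfspaces, so they form a class of VC dimension $\mathrm O(k)$. For large $C_0$, uniform convergence makes all their empirical frequencies at least $1/8$, with probability at least $3/4$. The second property holds with probability at least $3/4$, because the sign matrix has operator norm $\mathrm O(\sqrt N)$. See Vershynin (2018, Sections 4.4 and 8.3) for these two facts.

Encode $z\in[-q,q+1/q)^N$ as
$$e(z)\triangleq\big(\lfloor z_i+l/q\rfloor\big)_{i\in[N],\,0\le l<q}.$$
Then
$$D_{\mathrm H}(e(z),e(z'))=\sum_i\min\big\{q,\ \big|\lfloor qz_i\rfloor-\lfloor qz_i'\rfloor\big|\big\}.\tag{7}$$
Let $\mathcal N$ be a maximal subset of $[0,1]^k$ with pairwise Euclidean distances at least 4. For distinct $u,u'\in\mathcal N$, the difference $v=u-u'$ has $4\le\|v\|_2\le q$. Hence
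$$D_{\mathrm H}(e(Bu),e(Bu'))\ge k\big(\|v\|_2/2-1\big)\ge k\|v\|_2/4\ge q\|v\|_1/4.$$
So $f(e(Bu))\triangleq u$ is well defined and $(4/q)$-stable on $A_0\triangleq\{e(Bu):u\in\mathcal N\}$.

Let $g$ be an extension, and let $K$ be its largest change between adjacent inputs. Define $G(z)\triangleq\mathbb E\,g(e(z+\xi))$, where $\xi$ is uniform on $[0,1/q)^N$. By Equation 7, $G$ is $Kq$-Lipschitz from $\ell_1$ to $\ell_1$. It is also multilinear on each cell of the grid $q^{-1}\mathbb Z^N$.

For almost every $u\in[0,1]^k$, the point $Bu$ is interior to a cell. For such $u$,
$$\sum_j\Big|\frac{\partial}{\partial u_j}G_j(Bu)\Big|\le\frac1q\sum_{i,j}\big|(\partial_iG_j)(Bu)\big|\le KN.\tag{8}$$
Every $u$ is within Euclidean distance 4 of some $u'\in\mathcal N$. By Equation 7,
$$D_{\mathrm H}(e(Bu+\xi),e(Bu'))\le q\|B(u-u')\|_1+2N\le(4C_1+2C_0)k.$$
Since $\|u-u'\|_1\le4q$, it follows that
$$\|G(Bu)-u\|_1\le(4C_1+2C_0)Kk+4q.\tag{9}$$

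Any Lipschitz function $\gamma$ on $[0,1]$ satisfies
$$\int_0^1|\gamma(t)-t|\,dt+\int_0^1|\gamma'(t)|\,dt\ge\int_0^1|\gamma(0)-t|\,dt\ge\frac14.$$
Apply this to $u_j\mapsto G_j(Bu)$, integrate over the other coordinates and sum over $j$. Equations 8 and 9 give
$$k/4\le(4C_1+3C_0)Kk+4q.$$
As $4q\le k/8$, we conclude that $K\ge c_0\triangleq1/(32C_1+24C_0)$. ∎

### B.3 Proof of Theorem 2

Let $s_0$ be the largest power of two with $10s_0^2\le n$. Set
$$\tau_0\triangleq\Big\lfloor\frac{\tau-1}6\Big\rfloor,\qquad s\triangleq s_0\tau_0,\qquad q\triangleq\Big\lfloor\Big(\frac n{4C_0\beta s}\Big)^{1/3}\Big\rfloor,\qquad R\triangleq\Big\lfloor\frac{\beta qs}4\Big\rfloor.$$
For small enough $c$, we have $s_0\ge2$ and $q\ge32$. Moreover $s=\Theta(\tau\sqrt n)$ and $R/n=\Theta(\rho)$.

Take $f$ from Lemma 4. Repeat each input symbol on $s$ unscored nodes, and each output on $R$ scored nodes. Reserve at most $5s_0^2$ unscored nodes, without inputs, whose labels will be the auxiliary variables of Lemma 2. This uses at most $n/4+n/16+n/2$ nodes, and we pad with constant unscored nodes.

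Let $A$ consist of the repeated versions of elements of $A_0$. On $A$, let $h$ output the repeated values of $f$, and zero at unscored nodes. Define $h$ arbitrarily elsewhere. Its stability on $A$ is at most $4R/(qs)\le\beta$.

Let $g$ be any repair. Evaluating $g$ on repeated inputs and averaging the copies of each output gives an extension of $f$. By Lemma 4, there are inputs $x,x'$ that differ only in the $s$ copies of one symbol, and whose scored outputs differ by at least $c_0R$ in the 1-norm.

At each scored node $i$, fix the label bit to 0 if $g_i(x')\ge g_i(x)$, and to 1 otherwise. The losses at $x'$ and $x$ then differ by at least $c_0R/n$.

Under $\mathbb P$, let the $s$ bits of Lemma 2 select between $x$ and $x'$ at the $s$ nodes where they differ. Hold all other inputs fixed. The dependency is at most $1+6\tau_0\le\tau$, and each of $x,x'$ has probability at least $1/4$.

Let $\xi_l$ be the loss on the $l$th example, and let $\xi_l'$ be an independent copy. Then $\mathbb E|\xi_l-\xi_l'|\ge c_0R/(8n)$. Symmetrization, Khintchine's inequality and Cauchy–Schwarz give
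$$\mathbb E\Big|\sum_l(\xi_l-\mathbb E\xi_l)\Big|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_l(\xi_l-\xi'_l)^2\Big)^{1/2}\ge\frac{\sqrt m}{2\sqrt2}\cdot\frac{c_0R}{8n}.$$
Divide by $m$. The expected positive part of a centered variable is half its expected absolute value, which completes the proof. ∎

## C PROOFS FOR SECTION 6

### C.1 Proof of Lemma 3

Take $r$ large, and let $d\triangleq r\lceil\ln^2r\rceil$ and $\Delta\triangleq2d$. Draw $2d$ independent uniform partitions of $[k]$ into labeled parts of size $r$. The parts are the supports of the rows. The first $d$ partitions form a submatrix $M_1$, whose nonzero entries are 1. The others form $M_2$, whose nonzero entries will be chosen from $\{1,2\}$.

**Expansion.** With positive probability, both of the following hold.

- (E1) In each of $M_1$ and $M_2$, any $s\le k/(100r)$ columns meet at least $7ds/8$ rows.
- (E2) Any $t\le k/(250\Delta r^3)$ rows meet at least $(r-2)t$ columns.

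For (E1), reveal the $ds$ placements of the given columns one at a time. Each falls in an already occupied row with conditional probability at most $rs/k$. The probability that some set of size $s$ fails in a given half is at most
$$\big[(ek/s)(8ers/k)^{d/8}\big]^s\le\big[8e^2r\,4^{1-d/8}\big]^s\le10^{-s}.$$

For (E2), reveal the $rt$ entries of the given rows one at a time. Each repeats an earlier column with conditional probability at most $2rt/k$. The probability that some set of size $t$ fails is at most
$$\binom Nt\binom{rt}{2t}(2rt/k)^{2t}\le(e^3\Delta r^3t/k)^t\le10^{-t}.$$

The total failure probability is at most $1/3$. Fix supports that satisfy both properties. Item 1 follows, using (E2) with $t=2$.

**The entries of $M_2$.** Let $s\triangleq\lfloor k/(100r)\rfloor$. We choose the entries so that, for every set $S$ of $s$ columns and every $\phi\in\mathbb T^k$,
$$\|M_2\phi\|_\circ\ge\frac{dk}{1000r}\min_{j\in S}|\phi_j|_\circ.\tag{10}$$
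Draw them independently and uniformly from $\{1,2\}$, and fix $S$. By (E1), $S$ meets $N_S\ge7ds/8\ge dk/(120r)$ rows of $M_2$. In each such row $i$, designate one column $j(i)\in S$ of its support. Condition on all undesignated entries.

Represent $\phi$ in $[0,1)^k$, and put $a_i\triangleq\sum_{j\ne j(i)}M_{ij}\phi_j$. The value of row $i$ is either $a_i+\phi_{j(i)}$ or $a_i+2\phi_{j(i)}$. Whichever is farther from the integers has distance at least $|\phi_{j(i)}|_\circ/2$ from them. The identity
$$\cos2\pi(a+y)-\cos2\pi(a+2y)=2\sin\big(\pi(2a+3y)\big)\sin(\pi y)$$
shows that the coefficient 2 attains the larger distance when $\lfloor2a_i+3\phi_{j(i)}\rfloor$ is even, and the coefficient 1 does when it is odd. Call this coefficient *favorable*.

The linear forms $2a_i+3\phi_{j(i)}$ take values in $[0,4r)$. Their floors are thus determined by an arrangement of at most $4dk$ hyperplanes in $\mathbb R^k$. Every vector of floors occurs on an open cell, since adding a small positive constant to all coordinates of $\phi$ preserves the floors. So there are at most $\sum_{t\le k}\binom{4dk}t\le(4ed)^k$ patterns of favorable coefficients.

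For a fixed pattern, Hoeffding's inequality shows that fewer than $N_S/4$ designated entries are favorable with probability at most $e^{-N_S/8}$. A union bound over patterns and sets $S$ gives failure probability at most
$$(8ed)^k\exp\big(-dk/(960r)\big),$$
which is below 1 for large $r$. Fix entries for which no failure occurs. The favorable rows contribute at least $(N_S/8)\min_{j\in S}|\phi_j|_\circ$, which proves Equation 10.

**Item 2.** Order the columns so that $y_j\triangleq|\phi_j|_\circ$ is nonincreasing. Call the first nonzero entry in each row of $M_1$ *leading*, and let $c_j$ count the other nonzero entries of $M_1$ in column $j$.

By (E1), $\sum_{j\le t}c_j\le dt/8$ for every $t\le s$. Summation by parts gives $\sum_{j\le s}c_jy_j\le(d/8)\sum_{j\le s}y_j$. Applying the triangle inequality in each row that meets the first $s$ columns,
$$\|M_1\phi\|_\circ\ge\sum_{j\le s}(d-2c_j)y_j-d\sum_{j>s}y_j\ge\tfrac34d\|\phi\|_\circ-\tfrac74dk\,y_s.$$
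By Equation 10, $dk\,y_s\le1000r\|M_2\phi\|_\circ$. Hence $\frac34d\|\phi\|_\circ\le1750r\|M\phi\|_\circ$. Item 2 follows once $d\ge2400r$.

**Item 3.** Fix a column $j$. Let $T_0$ be the set of rows that meet it, and let $T_{t+1}$ be the set of rows sharing a column with a row of $T_t$. Then $T_t\subseteq T_{t+1}$ and $|T_t|\le\Delta(\Delta r)^t$. Let $p$ be the largest integer with $\Delta(\Delta r)^p\le k/(250\Delta r^3)$.

By (E2) and Hall's theorem, we can assign to each row $i\in T_p$ a set $O_i$ of $r-2$ columns in its support, with these sets disjoint. For $z\in\mathbb R^N$ supported on $T_p$, let $Pz\in\mathbb R^k$ equal $z_i/\sum_{j'\in O_i}M_{ij'}$ on each $O_i$, and zero elsewhere. Then $\|Pz\|_\infty\le\|z\|_\infty/(r-2)$.

If $z$ is supported on $T_t$ with $t<p$, then $z-MPz$ is supported on $T_{t+1}$. In each row $i\in T_{t+1}$, the columns of $O_i$ contribute exactly $z_i$ to $(MPz)_i$, and only two other columns contribute. Therefore
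$$\|z-MPz\|_\infty\le\gamma\|z\|_\infty,\qquad\gamma\triangleq4/(r-2).$$

Let $\mathbf e_j$ be the $j$th basis vector, and set
$$z^0\triangleq M\mathbf e_j,\qquad z^{t+1}\triangleq z^t-MPz^t,\qquad v\triangleq\mathbf e_j-\sum_{t<p}Pz^t.$$
Then $Mv=z^p$, so $\|Mv\|_\infty\le2\gamma^p$. Also $|v_j-1|\le2/(r-6)\le1/2$. The vector $v^j\triangleq v/v_j$ thus satisfies
$$\|Mv^j\|_\infty\le4\gamma^p=\mathrm O_r\big(k^{-\ln(1/\gamma)/\ln(\Delta r)}\big).$$
Since $\Delta r=2r^2\lceil\ln^2r\rceil$, the ratio $\ln(1/\gamma)/\ln(\Delta r)$ tends to $1/2$ as $r$ grows. Choose $r$ so that it exceeds $1/2-\epsilon/2$, and then take $k$ large. ∎

### C.2 Proof of Theorem 3

Constants in this subsection depend only on $\epsilon$.

**Parameters and dependency.** Take $r,\Delta$ from Lemma 3, and require $C\ge10\Delta$. Set
$$\lambda\triangleq\lceil n^{\epsilon/2}\rceil,\qquad k\triangleq rq^2,\qquad w_0\triangleq\lambda q,\qquad w\triangleq\lfloor\beta/(10\Delta)\rfloor\,w_0,$$
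where $q$ is the largest odd integer for which $(1+d_0+\Delta)kw\le n$. Then
$$q=\Theta\big((n/(\beta\lambda))^{1/3}\big)=\Omega(n^{\epsilon/6}),\qquad q\le n^{1/3},$$
so Lemma 3 applies for large $n$. The construction uses at most $n$ nodes, and we pad with constant unscored nodes. The scored fraction $\alpha=kw/n$ is bounded below by a constant.

Each observation involves at most $r$ labels, and each label enters at most $d_0+\Delta$ observations. So $\mathbb P$ is a strictly positive Markov random field of bounded degree.

Order the labels before the observations. When one label changes, couple the later labels and the noise identically. Only the observations involving that label can then differ. Given all labels, the observations are independent. Equation 2 bounds the dependency by $1+d_0+\Delta$.

**Stability of MAP inference.** Call $U$ *balanced* if, for every $a\in\mathbb T_q$, $i\in[N]$ and $j\in[k]$,
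$$\#\{l\le w_0:(MU_l)_i=a\}\ge\frac{w_0}{2q},\qquad\#\{l\le w:U_{jl}=a\}\le\frac{2w}q.$$
Because $q$ is odd, each $(MU_l)_i$ is uniform on $\mathbb T_q$. The columns are independent, so Chernoff's bounds show that $U$ is unbalanced with probability at most $ne^{-\lambda/8}\le\nu/2$.

For $\psi\in\mathbb T_q$, exactly $2q|\psi|_\circ$ points $a\in\mathbb T_q$ have $b(a)\ne b(a+\psi)$. We use this count twice.

Let $U$ be balanced, and let $U'$ be any labeling. Suppose $x(U)$ and $x(U')$ disagree in $D_1$ differences and $D_2$ signs. Let $\phi_j$ be a most frequent value in row $j$ of $U'-U$. Call entries with any other value *exceptional*, and let $E$ be their total number.

In each row, an exceptional value occupies at most $w/2$ positions. Every edge of $\Gamma$ leaving those positions gives a disagreeing difference, and each edge is counted at most twice. Hence $E\le2D_1$.

Adding $\phi$ to every column of $U$ changes at least $w_0\|M\phi\|_\circ$ signs, by balance. The exceptional entries affect at most $\Delta E$ signs. Item 2 of Lemma 3 therefore gives
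$$w_0\|\phi\|_\circ\le D_2+2\Delta D_1.\tag{11}$$
Using balance again, the number of target bits that differ between $U$ and $U'$ is at most
$$E+4w\|\phi\|_\circ\le10\Delta\frac w{w_0}(D_1+D_2)\le\beta\,D_{\mathrm H}(x(U),x(U')).\tag{12}$$

If $x(U')=x(U)$, then $E=0$, and $\phi=0$ by Equation 11. So $U$ is the only labeling that matches every observation in $x(U)$. The prior is uniform, and a matching observation is likelier than a mismatching one. Thus $U$ is the unique MAP labeling for that input.

Let $h^\star$ output zero at unscored nodes. By Equation 12, it is $\beta$-stable on $A\triangleq\{x(U):U\text{ balanced}\}$. With probability at least $1-\nu$, the labeling is balanced and no observation is replaced. On that event, $\mathbf X\in A$ and $h^\star$ has zero loss. This proves the first item.

**Continuous rotations.** Let $g$ have $K$-uniform collective stability. The formulas for $x(V)$ define a valid input for any array $V\in\mathbb T^{k\times w}$ whose differences within rows lie in $\mathbb T_q$. Write $V+\phi$ for the result of adding $\phi$ to every column, and set
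$$\mathrm{Err}(V)\triangleq\sum_{j,l}\big|g_{jl}(x(V))-b(V_{jl})\big|.$$
Let $V\triangleq U+\Phi$, where $\Phi$ is uniform on $\mathbb T^k$ and independent of $U$. The law of $V$ is invariant under adding any fixed $\phi$. We claim that
$$\sum_{j,l}\mathbb E\big|g_{jl}(x(V+v^j/2))-g_{jl}(x(V))\big|\le2\mu KNw_0.\tag{13}$$

Split each rotation into $J$ equal steps. By the triangle inequality and invariance, the left side is at most $J\,\mathbb EW$, where
$$W\triangleq\sum_{j,l}\big|g_{jl}\big(x(V+v^j/(2J))\big)-g_{jl}(x(V))\big|.$$
One step leaves the differences unchanged and moves each $(M\Phi)_i$ by at most $\kappa\triangleq\mu/(2J)$. Take $J$ large enough that $\kappa<1/(4q)$.

Given $U$, the signs belonging to row $i$ of $M$ depend only on which interval $[a/(2q),(a+1)/(2q))$ contains $(M\Phi)_i$. Call $i$ *critical* if $(M\Phi)_i$ is within $\kappa$ of an endpoint. There are three cases.

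- If no row is critical, then $W=0$.
- If exactly one row is critical, then only one endpoint can be crossed. Each input $x(V+v^j/(2J))$ therefore equals either $x(V)$ or a single other input $x'$, which is *the same for all $j$*. Hence $W\le\|g(x')-g(x(V))\|_1\le KQ$, where $Q$ counts the pairs $(i,l)\in[N]\times[w_0]$ with $(MV_l)_i$ within $\kappa$ of $0$ or $1/2$.
- Two or more rows are critical with probability at most $N^2(4q\kappa)^2$. Indeed, any two rows of $M$ are linearly independent, so the corresponding pair of coordinates of $M\Phi$ is uniform on $\mathbb T^2$. In this case we use $W\le kw$.

Each $(MV_l)_i$ is uniform on $\mathbb T$, so $\mathbb EQ=4\kappa Nw_0$. It follows that
$$J\,\mathbb EW\le2\mu KNw_0+4kwN^2q^2\mu^2/J.$$
Letting $J\to\infty$ proves Equation 13.

Since $v^j_j=1$, adding $v^j/2$ reverses $b(V_{jl})$ for every $l$. The error at node $(j,l)$ before this rotation, the error after it, and the change in $g_{jl}$ must therefore sum to at least 1. The two errors have equal expectations. Summing over $(j,l)$ and using Equation 13,
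$$\mathbb E\,\mathrm{Err}(V)\ge kw/2-\mu KNw_0.\tag{14}$$

**Returning to the data distribution.** Write $\Phi=\Phi'+\psi$, with $\Phi'\in\mathbb T_q^k$ and $\psi\in[0,1/q)^k$. Then $U'\triangleq U+\Phi'$ has the law of $U$, and $V=U'+\psi$.

Each $V_{jl}$ is uniform on $\mathbb T$, so a target bit differs between $V$ and $U'$ with probability at most $2/q$. Likewise, since $0\le(M\psi)_i<2r/q$, a sign differs with probability at most $4r/q$. The differences agree. Uniform stability gives
$$\mathbb E\,\mathrm{Err}(U')\ge\mathbb E\,\mathrm{Err}(V)-2kw/q-4rKNw_0/q.$$
The noise alters the input with probability at most $\nu$. Combining these facts with Equation 14,
$$\frac{\overline L(g)}\alpha\ge\frac12-\nu-\frac2q-K\,\frac{Nw_0}{kw}\Big(\mu+\frac{4r}q\Big).$$

Finally, $Nw_0/(kw)=\mathrm O(1/\beta)$, $\mu\le n^{\epsilon/2}/q$ and $\nu\le1/q$. The subtracted terms total
$$\mathrm O\Big(\frac{(K+\beta)\,n^{\epsilon/2}}{\beta q}\Big)=\mathrm O\Big(\frac{(K+\beta)\,n^{2\epsilon/3}}{\beta^{2/3}n^{1/3}}\Big).$$
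For large $n$, this is at most $(K+\beta)/(\beta^{2/3}n^{1/3-\epsilon})$, which proves the second item. ∎
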